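# Critical Margins of Online Adaptive Asymmetric Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OA3 algorithm of Zhang et al. learns a linear classifier from an imbalanced stream under a label budget. Its mistake bound involves quantities produced by the run itself, and its diagonal and sketched variants come with no bound. We determine, up to absolute constants, the margin at which the expected number of mistakes within budget becomes bounded independently of the budget. Streams are linearly separable, lie in a unit ball of any dimension, and may react to past queries. For an explicit function $\kappa$ of the parameters, this critical margin is $\Theta(\kappa)$ for OA3 and $\Theta(\sqrt\kappa)$ for the diagonal variant. For the sketched variant, with sketch size at least four and a known initial sketch, it is at least $1/8$ under every tuning. Each lower bound is a stream on which all but finitely many samples are misclassified with probability at least $0.99$. For OA3, that stream is fixed in advance.

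## 1 Introduction

Online active learners classify every sample of a stream while buying only some of the labels. A basic requirement is that they stop making mistakes on linearly separable data, in whatever order it arrives. The Perceptron meets this requirement [3], and so does its label-efficient version [4].

Zhang et al. [1] proposed OA3 for imbalanced streams with a label budget $B$. It combines a class-weighted hinge loss, an asymmetric query rule and a covariance matrix $\Sigma$. They also gave a diagonal variant, OA3$_{diag}$, and a sketched variant, SOA3, which lose little accuracy in most of their experiments.

However, their mistake bound has a remainder that grows with $\max_t\|\mu_t-\mu\|^2\,\mathrm{Tr}(\Sigma^{-1})$, where $\mu_t$ is the iterate and $\mu$ the comparator. The first factor is not bounded in [1], and the second can be linear in $B$. The bound therefore does not say whether OA3 learns separable data.

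In this paper, we decide when the remainder can be replaced by a constant. Let $\eta$ be the learning rate, $\gamma$ the regularization parameter, and $\rho_{\min}\le\rho_{\max}$ the class weights. The answer depends on

$$\kappa=\min\Big\{1,\ \frac{1+\eta\rho_{\max}}{\eta\gamma\rho_{\min}}\Big\}.$$

| Algorithm | Critical margin | Worst-case mistakes, best tuning |
|---|---|---|
| OA3 | $\Theta(\kappa)$ | $O(\theta^{-1}\ln(1/\theta))$ |
| OA3$_{diag}$ | $\Theta(\sqrt\kappa)$ | $\Theta(\theta^{-2})$ |
| SOA3, sketch size at least 4 | at least $1/8$ | unbounded |

Streams may depend on past queries and on the initial sketch. The middle column allows any dimension. The last column assumes equal class weights, fixed query biases, a fixed dimension $d\ge6$ and a small margin $\theta$.

Section 2 fixes the model. Section 3 analyzes OA3, Section 4 treats the two variants, and Section 5 concludes. Proofs are in Appendix A and earlier work is discussed in Appendix B.

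## 2 Setup and Algorithms

### 2.1 Problem Formulation

In round $t$, the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and predicts the sign of $p_t=\mu_t^\top x_t$. It may then query the label $y_t\in\{-1,+1\}$. Let $M_t$ indicate a mistake and $Z_t$ a query. Let $T_B$ be the round of the $B$-th query, or $\infty$ if there is none. Rounds $t\le T_B$ are *within budget*. Afterwards the model is frozen.

We describe a sample by its label and its signed vector $z_t=y_tx_t$. Its *score* is $\mu_t^\top z_t$, and a negative score is a mistake. A stream has *margin* $\theta$ if a fixed unit vector $u$ satisfies $u^\top z_t\ge\theta$ for all $t$. Samples may depend on earlier query decisions.

The class weight $\rho_t$ is $\rho>0$ for positive samples and $1$ for negative ones. We call the label with weight $\rho_{\max}=\max\{1,\rho\}$ *heavy*, and the other label, with weight $\rho_{\min}=\min\{1,\rho\}$, *light*. Put $\beta_t=\eta\gamma\rho_t$, and define $\beta_{\min}$ and $\beta_{\max}$ likewise.

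### 2.2 Update Rules

We write the rules of [1] in terms of $A=\gamma\Sigma^{-1}$. Initially $\mu=0$ and $A=\gamma I$. An *update* is a queried round with score below 1. It first refreshes $A$ and then sets

$$\mu\leftarrow\mu+\beta_tA^{-1}z_t .$$

The algorithms differ in how they refresh $A$.

- **OA3** adds $z_tz_t^\top$ to $A$ at each update.
- **OA3$_{diag}$** adds $z_{t,i}^2$ to each $A_{ii}$ at each update. This is the element-wise formula displayed in Supplementary B.1 of [1].
- **SOA3** keeps an $m\times d$ matrix $V$ with orthonormal rows and a vector $\lambda$, initially zero. It uses $A=\gamma I+V^\top\mathrm{diag}(\lambda)V$. At the $n$-th query, whatever the score, it sets
$$\lambda_i\leftarrow\lambda_i+(Vz_t)_i^2,\qquad V\leftarrow\mathrm{orth}\Big(V+\frac{Vz_tz_t^\top}{\gamma n}\Big),$$
where orth is Gram–Schmidt on the rows.

### 2.3 Query Rule and Critical Margin

The query probability is $\delta_+/(\delta_++q_t)$ if $p_t\ge0$, and $\delta_-/(\delta_-+q_t)$ otherwise. Here

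$$q_t=\max\Big\{0,\ |p_t|-\frac{\beta_{\max}}2\cdot\frac{v_t}{\gamma+v_t}\Big\},\qquad v_t=x_t^\top\Sigma_tx_t\le1 .$$

With $\delta=\min\{\delta_+,\delta_-\}>0$, this probability is at least $\delta/(\delta+|p_t|)$. A stream can therefore impose any *query sequence* by repeating each sample until it is queried.

Fix the parameters of an algorithm. We call it *safe* at margin $\theta$ if its expected number of mistakes within budget is bounded uniformly over budgets, dimensions and streams of margin $\theta$. Its *critical margin* is the supremum of the $\theta\in(0,1]$ at which it is not safe.

## 3 Theoretical Analysis

We begin with a bound that does not depend on the run.

**Theorem 1.** *Consider a stream of margin $\theta$. Assume $\theta\ge4\kappa$ for OA3, or $\theta\ge2\sqrt\kappa$ for OA3$_{diag}$. Put $G=2(1+\eta\rho_{\max})$. Then, for every budget,*

$$\mathbb E\sum_{t\le T_B}\rho_tM_t\le\frac{4G^2}{\eta\min\{\delta,G\}\,\theta^2}.$$

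*In the diagonal case, moreover, $I/3\preceq\Sigma_t\preceq I$ throughout.*

**Remark.** For $\rho=c_p/c_n$, multiplying by $c_n$ bounds the expected misclassification cost of [1] within budget.

The converse for OA3 rests on four points in the plane. Let $\bar z_j=(\cos\varphi_j,\sin\varphi_j)$, where $\varphi_j$ has period four and $(\varphi_1,\dots,\varphi_4)=(30^\circ,60^\circ,-30^\circ,-60^\circ)$. Define $b_j$ by $b_j^\top\bar z_{j-1}=0$ and $b_j^\top\bar z_j=1$. Explicitly,

$$b_1=(\tfrac{\sqrt3}2,\tfrac12),\quad b_2=(-1,\sqrt3),\quad b_3=(\tfrac{\sqrt3}2,-\tfrac12),\quad b_4=(-1,-\sqrt3).$$

The direction $(1,0)$ separates the four points, yet

$$b_1+b_2+b_3+b_4=-(2-\sqrt3)\,(1,0).\tag{1}$$

The next lemma shows that a long block of updates on $\bar z_j$ moves the model along $b_j$. A cycle of four blocks therefore moves it away from the separator.

**Lemma 1.** *Let $K\ge3$ and $s_j=(1+\gamma)K^j$. Run OA3 in the plane, starting from $\gamma I\preceq A\preceq2\gamma I$. Suppose that each block $i<j$ consists of between $s_i/4$ and $32s_i$ updates on $\bar z_i$. Let $\Delta$ be the displacement of $\mu$ caused by $n\le32s_j$ further updates on $\bar z_j$, all with $\beta_t=\beta$. Then $\|\Delta\|=O(\beta\ln K)$. If also $j\ge3$ and $n\ge s_j/4$, then*

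$$\Delta=2\beta(\ln K)\,b_j+O(\beta).$$

*The implied constants are absolute.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $\eta,\gamma,\rho,\delta_\pm>0$, there are an integer $t_0$ and a stream of unit vectors, fixed in advance, such that:*

1. *The stream has margin $c\kappa$ and dimension $O(\kappa^{-2})$, and both labels occur infinitely often.*
2. *For every budget $B\ge t_0$, with probability at least $0.99$, OA3 misclassifies every sample after round $t_0$.*

**Remark.** On this stream a comparator has zero hinge loss, while OA3 makes at least $0.99(B-t_0)$ expected mistakes within budget. Hence no term of order $o(B)$ can replace the remainder in Theorem 1 of [1]. On the stated event, sensitivity and specificity both tend to zero.

**Remark.** Safety at a margin $\theta<c$ requires $\gamma\ge c\rho_{\max}/(\rho_{\min}\theta)$, whatever the learning rate. The default $\gamma=1$ of [1] gives $\kappa=1$. The bad stream then has constant margin and constant dimension.

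**Remark.** The over-budget bound in Theorem 4 of [1] fails as stated. Take $B=1$, $z_1=e_1$, and $z_t=(e_2-e_1)/\sqrt2$ for $t\ge2$. The first label is queried surely, and the comparator $(1,3)$ has zero loss. The claimed bound on the number of mistakes is then a sum of negative scores.

## 4 Diagonal and Sketched Algorithms

### 4.1 Diagonal Algorithm

Here we work in $\mathbb R^6$, and margins refer to $u=(1,1,1,1,1,0)/\sqrt5$. The first step gives two weights the wrong sign.

**Lemma 2.** *Let $\gamma\ge1$, let $N$ be a positive even integer, and let $0<\xi\le1/20$ satisfy $81N\xi^2\le\gamma$. Fix a label, with $\beta_t=\beta$, and suppose that*

$$S:=\frac{113\beta N\xi^2}{\gamma}-\frac{\beta}{8(\gamma+N)}<1 .$$

*Then some query sequence of $N$ unit vectors with margin $\xi/\sqrt5$ leaves OA3$_{diag}$ with*

$$\mu_1=\mu_2\le-\frac{\beta N\xi}{2\gamma},\qquad \mu_3=\mu_4=0,\qquad A_{11}=A_{22}\le2\gamma,\qquad A_{33}=A_{44}=\gamma ,$$

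*where subscripts denote coordinates. If $S<0$, at least $N/2$ of these samples are misclassified.*

From this state, two pairs of coordinates can take turns restoring each other's wrong sign.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all parameters, some infinite query sequence of unit vectors in $\mathbb R^6$ has margin $c\sqrt\kappa$, and OA3$_{diag}$ misclassifies all but finitely many of its samples.*

**Remark.** Up to a constant factor in the margin, OA3$_{diag}$ is thus safe only in the regime of Theorem 1. In that regime its covariance stays within a factor three of the identity.

### 4.2 Sketched Algorithm

For SOA3, no tuning helps, even when the rank of the data is at most the sketch size.

**Theorem 4.** *Let $4\le m\le d$. For all parameters and every initial sketch $V$, some infinite query sequence of unit vectors in a four-dimensional subspace has margin $1/8$, and SOA3 misclassifies all but finitely many of its samples.*

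**Remark.** This covers the size $m=5$ used in [1]. A finite prefix of the sequence exploits the fact that SOA3 refreshes its sketch on queried samples of zero loss. We do not determine the critical margin of a modified algorithm that skips those samples.

### 4.3 Comparison Under the Best Tuning

Let $W(\theta,d)$ be the worst-case expected number of mistakes within budget, over all budgets and all streams of margin $\theta$ in $\mathbb R^d$, after taking the infimum over $\eta$ and $\gamma$.

**Theorem 5.** *Let $\rho=1$, fix $\delta_\pm$, and let $d\ge6$. For all $\theta$ below an absolute constant:*

1. *OA3 has $W\le 8d\ln(4/\theta)/(\theta\min\{\delta,2\})$.*
2. *OA3$_{diag}$ has $W=\Theta(\theta^{-2})$, with constants depending only on $\delta$.*
3. *SOA3 with $4\le m\le d$ and any given initial sketch has $W=\infty$.*

## 5 Conclusion

The critical margins of OA3, its diagonal variant and its sketched variant (for $m\ge4$) have orders $\kappa$, $\sqrt\kappa$ and $1$. Where our counterexamples apply, no analysis can give a mistake bound sublinear in the budget. The constants are not optimized. The counterexamples use adversarial orderings, so they are consistent with the experiments of [1] on random permutations. It remains open whether Theorems 3 and 4 hold under randomized queries with streams fixed in advance.

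## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 1

For $U>0$, put $w=\mu-Uu$ and $\Phi=w^\top Aw/\gamma$. Initially $\Phi=U^2$, and always $\|w\|^2\le\Phi$. Consider an update on $z$ with score $\sigma<1$ that changes $A$ to $A'$. Put $r=-w^\top z$, so that $r\ge U\theta-\sigma$. Expanding the square gives

$$\Phi'-\Phi=\frac{w^\top(A'-A)w}{\gamma}-2\eta\rho_tr+\eta^2\rho_t^2\gamma\,z^\top A'^{-1}z .\tag{2}$$

The last term is at most $\eta^2\rho_t^2$.

Choose $U=2G/\theta$, so that $r>0$, and assume inductively that $\Phi\le U^2$. Both hypotheses force $\kappa<1$, so $\kappa=G/(2\beta_{\min})$.

For OA3, the hypothesis gives $U\le\beta_{\min}$. The first term of (2) is $r^2/\gamma\le Ur/\gamma\le\eta\rho_tr$. Hence
$$\Phi'-\Phi\le-\eta\rho_t(2G-\sigma-\eta\rho_{\max}).$$

For OA3$_{diag}$, the hypothesis gives $U\le\beta_{\min}\theta$. The first term of (2) is at most $U^2/\gamma\le2G\eta\rho_t$. Hence
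$$\Phi'-\Phi\le-\eta\rho_t(2G-2\sigma-\eta\rho_{\max}).$$

In both cases $\Phi'-\Phi\le-\eta\rho_t(G+1-\sigma)<0$, which continues the induction. Summing gives

$$\sum_{\text{updates}}\rho_t(G+1-\sigma_t)\le U^2/\eta .\tag{3}$$

A queried mistake is an update with $\sigma_t=-|p_t|$. Conditionally on the past and the current sample, while budget remains,

$$\mathbb E[Z_t]\,(G+|p_t|)\ge\frac{\delta(G+|p_t|)}{\delta+|p_t|}\ge\min\{\delta,G\}.\tag{4}$$

The event $t\le T_B$ is determined by the past. Taking expectations in (3) therefore proves the bound.

In the diagonal case, (3) allows at most $U^2/(\eta\rho_{\min}G)=2U/(\eta\rho_{\min}\theta)\le2\gamma$ updates. Thus $\gamma I\preceq A\preceq3\gamma I$. ∎

### A.2 Proof of Lemma 1

Let $A_i$ be the matrix after block $i$. Put

$$\omega=1/(\bar z_j^\top A_{j-1}^{-1}\bar z_j),\qquad b=\omega A_{j-1}^{-1}\bar z_j .$$

Then $b$ minimizes $b^\top A_{j-1}b$ subject to $b^\top\bar z_j=1$, the minimum is $\omega$, and $\|b\|\ge1$. The Sherman–Morrison formula gives

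$$\Delta=\beta\,b\sum_{l=1}^n\frac1{\omega+l}.\tag{5}$$

Suppose $j\le2$. Then $\gamma\|b\|^2\le\omega\le b_j^\top A_{j-1}b_j=b_j^\top A_0b_j\le8\gamma$. So $\|b\|=O(1)$ and $\omega\ge\gamma$. The sum in (5) is at most $1+\ln(1+n/(1+\gamma))=O(\ln K)$.

Suppose $j\ge3$. Since $b_j\perp\bar z_{j-1}$, we have $\omega\le b_j^\top A_{j-2}b_j=O(s_{j-2})$. Consecutive points meet at $30^\circ$ or $90^\circ$, so blocks $j-2$ and $j-1$ give $\lambda_{\min}(A_{j-1})=\Omega(s_{j-2})$. Thus $\omega=\Theta(s_{j-2})$.

Moreover, $(s_{j-1}/4)(b^\top\bar z_{j-1})^2\le\omega$, so $b^\top\bar z_{j-1}=O(K^{-1/2})$. Together with $b^\top\bar z_j=1$, this yields $b=b_j+O(K^{-1/2})$.

The sum in (5) is $\ln(1+n/\omega)+O(1)$. This is always $O(\ln K)$, and it equals $2\ln K+O(1)$ when $n\ge s_j/4$. Since $K^{-1/2}\ln K=O(1)$, both claims follow. ∎

### A.3 Proof of Theorem 2

We first analyze the run with unlimited budget. Large absolute constants $K$ and $L$ are chosen below. Put $J=\lceil(L/\kappa)^2\rceil$ and $d=J+2$.

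**Prefix.** For $i=1,\dots,J$, present a long block of copies of $e_i$ with the heavy label. After $n$ updates, coordinate $i$ equals $\beta_{\max}\sum_{l\le n}(\gamma+l)^{-1}$. Updates stop at the first such value $h\ge1$, which does not depend on $i$. Until then, each copy is queried with probability at least $\delta/(\delta+1)$.

Fix the block lengths so that all $J$ coordinates reach $h$ with probability at least $0.995$. Let $t_0$ be their total length. We have

$$h\ge\max\{1,\ \beta_{\max}/(1+\gamma)\}\ge\kappa\beta_{\min}/3 .\tag{6}$$

Indeed, the maximum is at least $(1+\eta\rho_{\max})/3$ if $\gamma\ge1$, and at least $\beta_{\min}/2$ if $\gamma<1$.

**Reduction to the plane.** Let $\bar e=J^{-1/2}\sum_{i\le J}e_i$. Let $P$ have the orthonormal columns $(e_{J+1}-\bar e)/\sqrt2$ and $e_{J+2}$. All later signed samples have the form $P\bar z_j$.

The unit vector $u=(2e_{J+1}+\bar e)/\sqrt5$ satisfies $u^\top e_i=1/\sqrt{5J}$ for $i\le J$, and $u^\top P\bar z_j\ge1/\sqrt{40}$. So the margin is $\Omega(\kappa)$.

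By Sherman–Morrison, $\bar\mu=P^\top\mu$ and $\bar A=(P^\top A^{-1}P)^{-1}$ follow the planar OA3 update on these samples. After a successful prefix, $\gamma I\preceq\bar A\preceq2\gamma I$ and $\bar\mu=(-a_1,0)$, where $a_1=h\sqrt{J/2}$. For $L\ge6$, (6) gives

$$a_1\ge\max\{4h,\ L\beta_{\min}/5\}.$$

**Cycles.** Block $j$ repeats $P\bar z_j$. Cycle $k$ consists of blocks $4k-3,\dots,4k$ and uses a single label, with $\beta_t=\beta^{(k)}$. Define

$$a_{k+1}=a_k+2(2-\sqrt3)\beta^{(k)}\ln K .$$

Then $\sum_{l<k}\beta^{(l)}\le2a_k/\ln K$. As long as the update counts satisfy Lemma 1, that lemma and (1) give, throughout cycle $k$,

$$\|\bar\mu+(a_k,0)\|\le C\Big(\beta^{(1)}\ln K+\sum_{l<k}\beta^{(l)}+\beta^{(k)}\ln K\Big),$$

where $C\ge1$ is absolute.

Take $\ln K\ge16C$ and $L=80C\ln K$. Make cycle $k$ heavy if $k$ is even and $a_k\ge16C\beta_{\max}\ln K$, and light otherwise. Since $a_k\to\infty$, both labels occur infinitely often. In every cycle, $\beta^{(1)}\le\beta^{(k)}\le a_k/(16C\ln K)$. Therefore

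$$\|\bar\mu+(a_k,0)\|\le a_k/4 .\tag{7}$$

Under (7), all four points have scores in $[-2a_k,-a_k/4]$. They are misclassified, and every query is an update.

**Block lengths.** By (6), the correction subtracted from $|p_t|$ in $q_t$ is at most $h/2\le a_k/8$. So (7) implies $q_t\in[a_k/8,2a_k]$.

Let $\delta'$ be the query bias for the prediction opposite to the label of cycle $k$, and put $\pi_k=\delta'/(\delta'+a_k)$. Under (7), the query probability lies in $[\pi_k/2,8\pi_k]$. Give block $j$ of cycle $k$ the length $\lceil s_j/\pi_k\rceil$. This fixes the whole stream in advance.

Realize the queries by independent uniform variables on $[0,1]$, querying when the variable is at most the query probability. In block $j$, the number of variables below $\pi_k/2$ has mean at least $s_j/2$. The number below $8\pi_k$ has mean at most $16s_j$.

By Chernoff's bounds, the first number is at least $s_j/4$ and the second is at most $32s_j$, except with probability $2e^{-s_j/16}$. These failure probabilities sum to less than $0.005$.

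Outside the failure events, we induct over rounds. If (7) has held so far, the update counts satisfy Lemma 1, so (7) also holds after the current round. Thus (7) holds forever with probability at least $0.99$.

A run with budget $B\ge t_0$ agrees with this run until it freezes. It freezes in a state satisfying (7), and that state misclassifies all four points. ∎

### A.4 Proof of Lemma 2

Put $\chi=\beta/(4(\gamma+N))$. Present

$$z=\begin{cases}\xi(-4e_1-4e_2+9e_5)\pm\alpha e_6&\text{if }|\mu_6|\ge\chi\quad\text{(type I)},\\ \xi(e_1+e_2)\pm\alpha e_6&\text{otherwise}\quad\text{(type II)}.\end{cases}$$

Here $\alpha\ge1/2$ makes $z$ a unit vector, and the sign makes $\pm\mu_6\le0$. Both types have margin at least $\xi/\sqrt5$. The entries $A_{11},A_{22},A_{55}$ stay in $[\gamma,2\gamma]$. Coordinates 1 and 2 evolve identically, and coordinates 3 and 4 do not change.

We check inductively that every sample causes an update. An update changes $\mu_6$ by at least $2\chi$, so type II is always followed by type I. Type II raises $\mu_1$ by at most $\beta\xi/\gamma$, while type I lowers it by at least $2\beta\xi/\gamma$. Hence $\mu_1\le0$ before each type II sample, whose score is therefore at most zero.

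Also, $|\mu_1|\le4\beta N\xi/\gamma$ and $|\mu_5|\le9\beta N\xi/\gamma$. So a type I sample has score at most $113\beta N\xi^2/\gamma-\chi/2=S<1$.

At least $N/2$ samples have type I. This gives the bound on $\mu_1$ and the claim about mistakes. ∎

### A.5 Proof of Theorem 3

Let $K\ge64$ be a large absolute integer. Put

$$\xi=\frac{\sqrt\kappa}{200K},\qquad a=\sqrt K\,\xi\beta_{\min},\qquad s_k=\lceil1+\gamma\rceil K^k .$$

**Prefix.** We first reach a state with
$$\mu_1+\mu_2\le-3a,\qquad\mu_3=\mu_4=0,\qquad A_{11}=A_{22}\le2s_0,\qquad A_{33}=A_{44}=\gamma .$$

If $\gamma<1$, the single sample $(-e_1-e_2+3e_5)/\sqrt{11}$ suffices. It has margin $1/\sqrt{55}$ and gives $\mu_1+\mu_2\le-\beta_{\min}/2\le-3a$.

If $\gamma\ge1$, use Lemma 2 with the heavy label. Let $N$ be the least even integer that is at least $3\sqrt K\gamma\beta_{\min}/\beta_{\max}$. Then $N\le5\sqrt K\gamma$, so $81N\xi^2\le\gamma$. Since $\kappa\le1$ and $\kappa\beta_{\min}\le1+\eta\rho_{\max}$,

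$$\frac{\beta_{\max}N\xi^2}{\gamma}\le\xi^2\big(3\sqrt K\beta_{\min}+2\eta\rho_{\max}\big)\le\frac{5\sqrt K(1+\eta\rho_{\max})}{(200K)^2}.$$

Consequently,

$$S\le\frac{565\sqrt K}{(200K)^2}(1+\eta\rho_{\max})-\frac{\eta\rho_{\max}}{48\sqrt K}<1,$$

and Lemma 2 gives the required state.

**Phases.** Phase $k\ge1$ has $s_k$ samples, all with the light label. Its active pair $\{i,i'\}$ is $\{1,2\}$ for odd $k$ and $\{3,4\}$ for even $k$. The other pair $\{j,j'\}$ is passive. Write $X=\mu_i+\mu_{i'}$ and $Y=\mu_j+\mu_{j'}$. Present

$$z=\pm\alpha(e_i-e_{i'})+2\xi(e_i+e_{i'})-\iota\xi(e_j+e_{j'}).$$

Here $\iota=1$ if $Y>-3a$, and $\iota=0$ otherwise. The number $\alpha>0$ makes $z$ a unit vector, and the sign makes $\pm(\mu_i-\mu_{i'})\le0$.

The active entries of $z$ have magnitudes in $[1/2,1]$, and the margin is at least $2\xi/\sqrt5$. The score is at most $\xi(2X+3a)$. It is therefore negative while $X\le-2a$.

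We claim that every phase starts with $X\le-3a$ and $Y\le0$, and keeps $X\le-2a$. The prefix supplies the starting condition for phase 1.

*The active sum rises little.* The two diagonal entries of $A$ belonging to a pair are equal after the prefix. Their later increments are equal or have ratio $1+O(\xi)$. So the entries always have ratio $1+O(\xi)$, and one update changes $X$ by

$$\beta_{\min}\Big(\frac{2\xi\pm\alpha}{A_{ii}}+\frac{2\xi\mp\alpha}{A_{i'i'}}\Big)=O\Big(\frac{\xi\beta_{\min}}{A_{ii}}\Big).$$

At the $l$-th update of the phase, $A_{ii}\ge\gamma+l/4$. For $k\ge3$, also $A_{ii}\ge(s_{k-2}+l)/4$. Summing, $X$ changes by $O(\xi\beta_{\min}\ln K)$ over any initial part of the phase, with an absolute implied constant. For large $K$, this is at most $a$. By induction over the phase, $X\le-2a$ and every sample is a mistake.

*The passive sum falls enough.* During phase $k$, the passive entries of $A$ are at most

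$$2s_0+\sum_{1\le l<k}s_l+\xi^2s_k\le5s_{k-1}.$$

If $\iota=1$ throughout the phase, then $Y$ falls by at least $2K\xi\beta_{\min}/5\ge3a$. Otherwise, $Y$ has reached a value at most $-3a$ and remains there.

The phase thus ends with $Y\le-3a$ and $X\le0$. The pairs exchange roles, and the claim follows. The whole sequence has margin $\xi/\sqrt5$. ∎

### A.6 Proof of Theorem 4

All labels are $-1$, so $\beta_t=\beta=\eta\gamma$. Implied constants in this proof may depend on $\eta$ and $\gamma$. The integer $N$ is sufficiently large.

**Moving coordinates.** All samples will lie in the span of the first four initial rows of $V$. Gram–Schmidt keeps those rows in that span and leaves the other rows unchanged. We may therefore assume $m=d=4$.

Specify each sample by its coordinates $f=Vz$ just before the query. Put $\nu=V\mu$ and $D_i=\gamma+\lambda_i$. The score is $\nu^\top f$. The $n$-th query adds $f_i^2$ to $D_i$ and replaces $V$ by $RV$, where

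$$R=\mathrm{orth}\big(I+ff^\top/(\gamma n)\big).$$

An update replaces $\nu$ by $R\nu+\beta\,\mathrm{diag}(D)^{-1}Rf$.

If $f$ is a coordinate vector, then $R=I$. Call all other samples *mixed*. Gram–Schmidt is smooth on invertible matrices, so $\|R-I\|=O(1/n)$. A mixed update therefore satisfies

$$\nu_i'=\nu_i+\beta f_i/D_i+O\big((1+\|\nu\|)/n\big).\tag{8}$$

For coordinate vectors there is no error term. Every update changes $\|\nu\|=\|\mu\|$ by at most $\eta$.

**Prefix.** Repeat $f=e_1$ until $\nu_1\ge1$, and do the same with $e_2$. Now $\nu=(h,h,0,0)$ for some $h\ge1$. Present $N^3$ further copies of each. These leave $\nu$ unchanged and make $D_1,D_2,n\ge N^3$.

Next present $N$ copies of the unit vector $f$ proportional to $e_1-2e_2-N^{-2/3}e_3$. During these rounds $\|\nu\|=O(N)$, so the errors in (8) total $O(1/N)$. Also $D_3\in[\gamma,\gamma+1]$. Inductively,

$$\nu_1,\nu_2=h+O(1/N),\qquad\nu_3=O(N^{1/3}),\qquad\nu_4=O(1/N).$$

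Each score is thus $-h/\sqrt5+o(1)<0$, and all $N$ rounds are updates. At the end, $\nu_3=-\Theta(N^{1/3})$.

**Phases.** Put $s_0=N$, $s_k=s_{k-1}^5$, $a_k=\beta\ln s_k$ and $\varepsilon=10^{-3}$. In phase $k$, let $(i,j)=(3,4)$ for odd $k$ and $(4,3)$ for even $k$. The phase has two parts.

1. Present $s_k$ copies of $f=e_i$.
2. While $\nu_j>-25a_k$, present $f=(e_i-\varepsilon e_j)/\sqrt{1+\varepsilon^2}$, at most $s_{k-1}^2$ times.

We claim that each phase starts with $\nu_i\le-5a_k$ and $\nu_j\le1$. For large $N$, the prefix ensures this for $k=1$.

Part 1 of phase $l$ moves $\mu$ by at most $\beta(1+\ln s_l)$, and part 2 moves it by at most $\eta s_{l-1}^2$. So $\|\nu\|=O(s_{k-1}^2)$ during phase $k$. Its mixed rounds have $n\ge s_k$. Their errors in (8) therefore total $O(1/s_{k-1})$, which is at most 1.

Apart from these errors, the $l$-th round of the phase raises $\nu_i$ by at most $2\beta/l$. The total rise is at most $2\beta(1+\ln(2s_k))+1\le3a_k$. Hence $\nu_i\le-2a_k$ throughout. Every sample in part 1 is a mistake. So is every sample in part 2, because

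$$\nu_i-\varepsilon\nu_j\le-2a_k+25\varepsilon a_k<0 .$$

At the start of part 2, $D_j\le3s_{k-1}$. If all $s_{k-1}^2$ mixed rounds were used, $\nu_j$ would fall by at least

$$\beta\sum_{l=1}^{s_{k-1}^2}\frac{|f_j|}{3s_{k-1}+lf_j^2}-1\ \ge\ \frac\beta\varepsilon\ln s_{k-1}-O(1)=200a_k-O(1).$$

For large $N$, this exceeds $25a_k+1$. So the phase ends with $\nu_j\le-25a_k=-5a_{k+1}$ and $\nu_i\le1$. This proves the claim.

**Margin.** Let $\bar u=(3,1,1,1)/\sqrt{12}$. Every coordinate vector $f$ used above, mixed or not, satisfies $\bar u^\top f\ge(1-o(1))/\sqrt{60}$ as $N\to\infty$. If $V_0$ is the initial sketch, then at all times

$$\|V-V_0\|=O\Big(N^{-2}+\sum_{k\ge1}s_{k-1}^{-3}\Big)=o(1).$$

Since $1/\sqrt{60}>1/8$, the fixed vector $V_0^\top\bar u$ separates all samples $z=V^\top f$ with margin $1/8$. ∎

### A.7 Proof of Theorem 5

**Part 1.** Choose $\gamma=4d\ln(4/\theta)$ and $\eta=4/(\gamma\theta)$. Apply (2) with $U=2/\theta=\eta\gamma/2$. Every update has $r\ge2-\sigma>1$.

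We have $z^\top A'^{-1}z=1-\det A/\det A'\le\ln(\det A'/\det A)$. Over the first $n\le3\gamma/\theta$ updates, the last terms of (2) therefore sum to at most

$$\eta^2\gamma d\ln(1+3/\theta)\le U^2 .$$

While $\Phi\le2U^2$, we have $r\le\sqrt2U\le\eta\gamma$, and so $r^2/\gamma\le\eta r$. Induction gives $\Phi\le2U^2-\eta\sum r$ over these updates. Thus

$$\sum(2-\sigma_t)\le2U^2/\eta=2\gamma/\theta .$$

Each term exceeds 1, so the number of updates never reaches $\lfloor3\gamma/\theta\rfloor$. The inequality therefore covers the whole run. Applying (4) with 2 in place of $G$ proves the claim.

**Part 2.** Theorem 1 with $\eta=1$ and $\gamma=8/\theta^2$ gives the upper bound.

For the lower bound, let $c\le1/100$ be valid in Theorem 3. Let $\theta\le c/2$ and fix any $\eta,\gamma$. If $\theta\le c\sqrt\kappa$, Theorem 3 makes the number of mistakes unbounded.

Otherwise $\kappa<\theta^2/c^2<1$. Then $\kappa\ge1/\gamma$, so $\gamma>c^2/\theta^2$. Use Lemma 2 with $\xi=\sqrt5\theta$ and with $N$ the largest even integer not exceeding $c^2/\theta^2$. We have $N\le\gamma$, $81N\xi^2\le1\le\gamma$, and

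$$S\le\frac\beta\gamma\Big(565c^2-\frac1{16}\Big)<0 .$$

The lemma gives at least $N/2\ge c^2/(4\theta^2)$ mistakes. Padding with zeros extends both constructions to $d>6$.

**Part 3.** This follows from Theorem 4. ∎

## Appendix B: Related Work

The closest work is [1] and its fully supervised predecessor [2]. Both bound the error of the full-matrix update in terms of $\max_t\|\mu_t-\mu\|$ and $\mathrm{Tr}(\Sigma^{-1})$. Their sketch comes from Luo et al. [10], who prove a regret bound for Frequent Directions but not for Oja's sketch. Zhao et al. [2] leave the guarantee for their Oja-sketched classifier open. Theorem 4 concerns query sequences, so it also applies when every label is revealed. It gives linear hinge regret for that classifier when $m\ge4$.

The second-order Perceptron [5], AROW [6] and NAROW [7] have mistake bounds, but they use different updates. The potential (2) and the log-determinant estimate are those of the Online Newton Step [8]. Second-order mistake bounds of the kind in Theorem 5(1) are known for other algorithms [9], and we include that part only for comparison. The passage from queried mistakes to all mistakes in (4) is due to Cesa-Bianchi, Gentile and Zaniboni [4]. Lemma 2 adapts the folklore zigzag sequence that forces $\Omega(\theta^{-2})$ Perceptron mistakes.

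Adaptive steps without projection are known to be fragile. Orabona and Pál [11] prove linear regret for adaptive mirror descent with linear losses on unbounded domains. Besançon and Le [12] construct a generalized-smooth convex function on which diagonal AdaGrad diverges. Neither result concerns mistakes on separable data. We know of no earlier separable counterexample for the updates of [1], and no earlier determination of their critical margins.

## References

[1] Y. Zhang, P. Zhao, S. Niu, Q. Wu, J. Cao, J. Huang, M. Tan. Online adaptive asymmetric active learning with limited budgets. arXiv:1911.07498, 2019.

[2] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, J. Huang. Adaptive cost-sensitive online classification. arXiv:1804.02246, 2018.

[3] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[4] N. Cesa-Bianchi, C. Gentile, L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR* 7:1205–1230, 2006.

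[5] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing* 34(3):640–668, 2005.

[6] K. Crammer, A. Kulesza, M. Dredze. Adaptive regularization of weight vectors. *NIPS*, 2009.

[7] F. Orabona, K. Crammer. New adaptive algorithms for online classification. *NIPS*, 2010.

[8] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69:169–192, 2007.

[9] F. Orabona, N. Cesa-Bianchi, C. Gentile. Beyond logarithmic bounds in online learning. *AISTATS*, 2012.

[10] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. arXiv:1602.02202, 2016.

[11] F. Orabona, D. Pál. Scale-free online learning. arXiv:1601.01974, 2016.

[12] M. Besançon, T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.
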